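\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\K{\mathsf{K}}
\def\Id{\mathsf{Id}}
\def\D{\mathcal{D}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\F{\mathbb{F}}
\def\e{\boldsymbol{e}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[The separability index]{The Green's function inverse problem for analytic kernels in several variables: The separability index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
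The Green's function inverse problem is to recognize when a kernel is the fundamental solution of a differential operator. In one variable, Giscard and Pozza solved it in part for separable kernels. Here we solve it in every dimension $d\geq2$ for $N\times N$ kernels that are analytic off the diagonal, have a convergent expansion in polar coordinates around it, and have order $m>0$ and a generically invertible principal symbol. No translation invariance is assumed. We count the separable terms needed to reach accuracy $\rho^k$ when one variable lies in a ball of radius $\rho$. After the best local analytic correction of the kernel, this number behaves as $n\,k^{d-1}/(d-1)!$ when $k\to\infty$ and then $\rho\to0$, and the index $n$ is an integer or infinite. We prove that $n\geq Nm$. Equality holds exactly when the kernel is a fundamental solution of a differential system of order $m$, up to an analytic remainder and outside the zeros of an analytic function. For local retarded kernels of Hadamard type with a non-integer exponent, the same criterion holds with neither correction nor remainder.
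\end{abstract}

\maketitle

\section{Introduction: Green's functions and separable kernels}

\subsection{Context}
Consider an $N\times N$ matrix $\K(x,y)$ depending on two points of a connected open set $\Omega\subseteq\mathbb R^d$. We wish to decide whether $\K$ is a fundamental solution of a linear differential system and, if so, to find that system. This is the Green's function inverse problem. It arises whenever the kernel is known before the equation, as in kernel interpolation or covariance modelling.

For $d=1$ the model case is $\mathsf U(t',t)\Theta(t'-t)$, where $\mathsf U$ is the time-ordered exponential of a first-order system and $\Theta$ is the Heaviside function. The identity $\mathsf U(t',t)=\mathsf U(t',t_0)\mathsf U(t,t_0)^{-1}$ shows that $\mathsf U$ is \emph{separable}: it is a sum of $N$ products of a column depending on $t'$ by a row depending on $t$. Giscard and Pozza \cite{GP20} went in the opposite direction. For a scalar kernel $f=\tilde f\Theta$ with $\tilde f$ smooth and separable, they built a differential operator $L$ that turns $f$ into a distribution supported on the diagonal, and from there an inverse of $f$. This inverse is in general integro-differential. The existence of inverses in one variable was later extended to non-separable kernels \cite{GP21,RBG}.

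For $d\geq2$, singular kernels are only approximately separable. Away from the diagonal, an analytic kernel is approximated to accuracy $\varepsilon$ by $O(\log^d(1/\varepsilon))$ separable terms; see, e.g., \cite{KKA}. For the Laplace kernel $O(\log^{d-1}(1/\varepsilon))$ terms suffice, a fact exploited by the fast multipole method \cite{GR}. Fernando, Lin and Kl\"ockner \cite{FLK} obtain the same saving from any elliptic equation with constant coefficients, and Bebendorf and Hackbusch \cite{BH} obtain $O(\log^{d+1}(1/\varepsilon))$ terms for second-order elliptic equations with bounded measurable coefficients. Engquist and Zhao \cite{EZ} give lower bounds, in terms of the frequency, for the Helmholtz equation. All these results start from the equation. The classical statements that start from the kernel require exact conditions. Among them are Kronecker's theorem on finite rank and its multivariate forms \cite{AC}, Asplund's description of the inverses of band matrices \cite{As}, and Pitt's Markov property \cite{Pi}.

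We show here that, for a standard class of analytic singular kernels, approximate separability alone detects the equation. Among kernels of a given order, Green's functions are those that need the fewest terms. As in \cite{GP20}, the kernels need not depend on $x-y$ only, and Example~\ref{ex:frozen} shows that the problem cannot be reduced to convolutions by freezing coefficients.

\subsection{$\ast$-Product and classical kernels}\label{sec:class}
From now on $d\geq2$, and ``analytic'' means real-analytic with complex values. The $\ast$-product of two kernels is $(F\ast G)(x,y)=\int F(x,\tau)G(\tau,y)\,\mathrm d\tau$, with identity $\delta=\delta(x-y)$. We identify a differential operator $P=\sum p_\alpha(x)\partial^\alpha$ with the kernel $\sum p_\alpha(x)\delta^{(\alpha)}$. Thus $P\ast\K$ is $P$ applied in $x$ in the sense of distributions. We write $P\K$ for its restriction to $x\neq y$.

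Put $z=x-y=r\theta$, with $\theta$ in the unit sphere $S$. We call $\K$ a \emph{classical kernel} if it is analytic for $x\neq y$ and there is a real $\mu\leq0$ such that, for $x$ near any $x_0\in\Omega$ and small $r>0$,
\begin{equation}\label{eq:class}
\K(x,x-r\theta)=r^\mu a(x,r,\theta)+
\begin{cases} b(x,r\theta)\log r,&\mu\in\mathbb Z,\\ b(x,r\theta),&\mu\notin\mathbb Z,\end{cases}
\end{equation}
with $a$ analytic near $\{x_0\}\times\{0\}\times S$ and $b$ analytic near $(x_0,0)$. Every elliptic operator with analytic coefficients has local fundamental solutions of this form \cite{John}. The class also contains the Riesz, Mat\'ern and thin-plate spline kernels. A derivative in $x$ at fixed $y$ acts on Eq.~\eqref{eq:class} as $\partial_x+\partial_z$ and replaces $\mu$ by $\mu-1$.

Expanding in $r$ gives the \emph{components}
\[
\K_s(x,z)=r^sa_s(x,\theta)+b_s(x,z)\log r,\qquad s\in\mu+\mathbb Z,
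\]
which vanish for $s<\mu$. Here $b_s$ is the Taylor term of degree $s$ of $b$ if $\mu\in\mathbb Z$, and $b_s=0$ otherwise. The components are unique, hence defined for all $x\in\Omega$. We say that $\K$ has \emph{order} $m>0$ if its first component that is not a polynomial in $z$ is $\K_{m-d}$. Such a kernel is locally integrable. Its \emph{principal symbol} $\mathsf g(x,\xi)$, $\xi\neq0$, is the Fourier transform in $z$ of $\K_{m-d}$. We call $\K$ \emph{nondegenerate} if $\det\mathsf g\not\equiv0$.

\subsection{The separability index}
Let $U,V$ be balls with disjoint closures contained in $\Omega$. We denote by $\rk_\varepsilon(\K;U,V)$ the number of singular values larger than $\varepsilon$ of the integral operator $L^2(V)^N\to L^2(U)^N$ with kernel $\K$. This is the least number of separable terms that approximate $\K$ to accuracy $\varepsilon$ in operator norm. For $x_0\in\Omega\setminus\overline V$ set
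\begin{equation}\label{eq:iota}
\iota(\K;x_0,V):=\liminf_{\rho\to0}\ \liminf_{\varepsilon\to0}\ (d-1)!\,\Big(\frac{\log\rho}{\log\varepsilon}\Big)^{d-1}\rk_\varepsilon\big(\K;B_\rho(x_0),V\big).
\end{equation}
In words, accuracy $\rho^k$ costs about $\iota\,k^{d-1}/(d-1)!$ terms. Adding an analytic kernel may raise this cost without changing the singularity. We therefore define the \emph{separability index} as
\[
\ind(\K):=\inf\ \iota(\K-\mathsf R;x_0,V).
\]
The infimum runs over connected open sets $\Omega'\subseteq\Omega$, kernels $\mathsf R$ analytic on $\Omega'\times\Omega'$, and positions $x_0,V$ in $\Omega'$.

The article is organized as follows. In \S\ref{sec:index} we prove that the index of a classical kernel is an integer or infinite, and that it is finite exactly when $\K$ satisfies differential equations up to analytic terms. A bound $O(\log^{d-1}(1/\varepsilon))$ on a single block $U\times V$ already forces this. In \S\ref{sec:green} we prove our main result: a nondegenerate classical kernel of order $m>0$ has index at least $Nm$, with equality if and only if $\mathsf P\ast\K=q(x)\delta\,\Id+\mathsf R$ for a differential system $\mathsf P$, an analytic function $q\not\equiv0$ and an analytic kernel $\mathsf R$. In \S\ref{sec:causal} we obtain a version without $\mathsf R$ for a class of causal kernels containing the local retarded propagators of analytic wave equations in odd space-time dimension.

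\section{Algebraic expression of the separability index}\label{sec:index}

We begin by recalling two standard inequalities. First, a polynomial $p$ of degree at most $k$ satisfies
\begin{equation}\label{eq:poly}
\sup_{z\in\mathbb C^d,\ |z|\leq2}|p(z)|\leq C^{k+1}\|p\|_{L^2(B_1(0))},
\end{equation}
with $C$ depending only on $d$. To see this, expand $p$ in Legendre polynomials on a cube inside $B_1(0)$. By Cauchy's inequalities, a bound of the same form holds for the Taylor coefficients of $p$ at any complex point of modulus at most $1$.

Second, let $\mathcal M$ be a connected complex manifold of dimension $d$, let $Z\subset\mathcal M$ be compact, and let $B\Subset\mathcal M$ be a set that some chart maps onto a ball of $\mathbb R^d$. There are $C$ and $\kappa\in(0,1)$ such that every bounded holomorphic $f$ satisfies the \emph{two-constants inequality}
\begin{equation}\label{eq:two}
\sup_Z|f|\leq C\,\|f\|_{L^2(B)}^{\kappa}\,\sup_{\mathcal M}|f|^{1-\kappa}.
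\end{equation}
When $Z$ is a small polydisc about the centre of $B$, this follows by applying Eq.~\eqref{eq:poly}, rescaled, to the Taylor polynomials of $f$ and optimizing the degree. Hadamard's three-circle theorem along a chain of polydiscs gives the general case.

Note that a classical kernel extends analytically across the diagonal if and only if all its components are polynomials in $z$. Indeed, if they are, Eq.~\eqref{eq:poly} makes their series converge for small complex $z$.

We write $z'=(z_1,\dots,z_{d-1})$ and $\partial'=(\partial_1,\dots,\partial_{d-1})$, and multi-indices in $\mathbb N^{d-1}$ refer to these variables. The unit multi-indices are $1_j$, and $\e_1,\dots,\e_N$ are the unit rows.

\subsection{Residues of a kernel}\label{sec:res}
If $\psi$ is a distribution on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $-d$, put $\Res\psi=\int_S\psi$. If instead $\psi$ is homogeneous of degree $1-d$, then $\Res\partial_j\psi=0$, as one sees by testing against a radial function; see \cite[\S3.2]{Ho}. For a scalar component $\varphi=r^sa(\theta)+b(z)\log r$ and $\beta\in\mathbb N^{d-1}$, define
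\[
[\varphi]_\beta:=\Res\Big(\big(\varphi-b\log(z_d-i0)\big)\,z'^{\beta}\,(z_d-i0)^w\Big),\qquad w=-d-s-|\beta|.
\]
The subtraction makes the distribution homogeneous, and it commutes with $\partial_j$ for $j<d$. Hence
\begin{equation}\label{eq:parts}
[\partial_j\varphi]_\beta=-\beta_j\,[\varphi]_{\beta-1_j},\qquad j<d.
\end{equation}

\begin{lemma}\label{lem:sep}
The component $\varphi$ is a polynomial if and only if $[\varphi]_\beta=0$ for every $\beta$ such that $w<0$.
\end{lemma}
\begin{proof}
If $\varphi$ is a polynomial, then $\partial_1^n\varphi=0$ for large $n$, and Eq.~\eqref{eq:parts} applied $n$ times gives $[\varphi]_\beta=0$.

Conversely, put $\psi=\partial_1^n\varphi$ if $s>1-d$ and $\psi=z_1^n\varphi$ otherwise. Choose $n\geq0$ so that $\psi$ has degree $\nu-d$ with $0<\nu\leq1$. This degree is negative, so $\psi$ contains no logarithm. Moreover $\psi$ is locally integrable and $[\psi]_\beta=0$ for all $\beta$. Integration in $r$ gives
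\[
\widehat\psi(\xi)=c_\nu\int_S\psi(\theta)\,(\theta\cdot\xi-i0)^{-\nu}\,\mathrm d\theta,\qquad \xi\neq0,
\]
with a constant $c_\nu\neq0$. Let $\xi_0=(0,\dots,0,1)$. For $O\in SO(d)$, the value $\widehat\psi(O\xi_0)$ is a fixed distribution applied to the analytic family $\psi(O\,\cdot)$. Being homogeneous, $\widehat\psi$ is therefore analytic for $\xi\neq0$. Its derivative $\partial_{\xi'}^\beta\widehat\psi(\xi_0)$ is a multiple of $[\psi]_\beta$. So $\widehat\psi$ vanishes on the hyperplane $\xi_d=1$, then for $\xi_d>0$, then for all $\xi\neq0$. Thus $\psi$ is a polynomial, and $\psi=0$ because its degree is negative.

If $\psi=z_1^n\varphi$, we get $\varphi=0$. If $\psi=\partial_1^n\varphi$, then on the half-space $z_1>0$ the function $\varphi$ is a polynomial in $z_1$ with coefficients analytic on $\mathbb R^{d-1}$. As $\mathbb R^d\setminus\{0\}$ is connected, $\varphi$ extends analytically to $\mathbb R^d$. Comparing expansions along rays shows that it equals its Taylor term of degree $s$.
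\end{proof}

An \emph{index triple} is $(w,c,\beta)$ with $w\in\mathbb Z-\mu$, $w<0$, $c\in\{1,\dots,N\}$ and $\beta\in\mathbb N^{d-1}$. Its \emph{type} is $(w,c)$. For a row $F$ of classical kernels, the \emph{residue} $\langle F;w,c,\beta\rangle$ is the analytic function of $x$ obtained by applying $[\,\cdot\,]_\beta$ to the $c$th entry of the component $F_{-d-|\beta|-w}(x,\cdot)$. For $\alpha\in\mathbb N^{d-1}$, Eq.~\eqref{eq:parts} gives
\begin{equation}\label{eq:leibniz}
\Big\langle\frac{\partial'^\alpha F}{\alpha!};w,c,\beta\Big\rangle=\sum_{\gamma\leq\alpha,\ \gamma\leq\beta}(-1)^{|\gamma|}\binom\beta\gamma\frac{\partial'^{\alpha-\gamma}}{(\alpha-\gamma)!}\langle F;w,c,\beta-\gamma\rangle.
\end{equation}

Let $\F$ be the field of fractions of the analytic functions on $\Omega$. Let $\D_k$ be the $\F$-space of rows of $N$ differential operators of order at most $k$ with coefficients in $\F$, and let $\D=\bigcup_k\D_k$. Let $\I$ be the set of $P\in\D$ such that, after clearing denominators, $P\K$ extends analytically across the diagonal. It is stable under left composition with scalar differential operators. Put
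\[
h(k):=\dim_\F\D_k/(\I\cap\D_k),\qquad \mult(\K):=\limsup_{k\to\infty}\frac{(d-1)!\,h(k)}{k^{d-1}}.
\]
The function $h$ is a dimension function in the sense of Kolchin \cite{Ko}. By Lemma~\ref{lem:sep}, $h(k)$ is the rank over $\F$ of the matrix
\begin{equation}\label{eq:matrix}
\big(\langle\partial^\alpha\e_i\K;w,c,\beta\rangle\big),
\end{equation}
with rows labelled by $(\alpha,i)$, $\alpha\in\mathbb N^d$, $|\alpha|\leq k$, and columns labelled by index triples. Hence $\mult(\K)$ is unchanged if we shrink $\Omega$ or subtract an analytic kernel.

We order the index triples by comparing first $w$, then $c$, then $|\beta|$, and finally $\beta$ lexicographically. For $P\in\D_k$, the residues of $P\K$ vanish unless
\begin{equation}\label{eq:support}
|\beta|\leq k-\mu-d-w.
\end{equation}
Since $w<0$, only finitely many triples above a given one satisfy this. So if $P\notin\I$, there is a largest triple whose residue is not identically zero. We call it the \emph{leading triple} of $P\K$. The next lemma is the usual count of leading monomials from the theory of Gr\"obner bases.

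\begin{lemma}\label{lem:pivots}
For every integer $1\leq n<\mult(\K)+1$ there are $P_1,\dots,P_n\in\D\setminus\I$ such that the leading triples of the $P_i\K$ have distinct types. The coefficients of the $P_i$ can be taken to be polynomials in the entries of the matrices \eqref{eq:matrix}.
\end{lemma}
\begin{proof}
By Gaussian elimination, the kernels $P\K$ with $P\in\D_k\setminus\I$ have $h(k)$ distinct leading triples. Suppose that only $t<\infty$ types occur as $k$ varies. Then Eq.~\eqref{eq:support} gives $h(k)\leq t\,k^{d-1}/(d-1)!+O(k^{d-2})$. Thus $t\geq\mult(\K)$, and so $t\geq n$.

For $P\in\D_k$, prescribing the leading triple of $P\K$ imposes finitely many linear equations and one linear inequation on $P$. Their coefficients are entries of \eqref{eq:matrix}. If they can be solved over $\F$, they can be solved over the field generated by these entries. We then clear denominators.
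\end{proof}

\subsection{Multipoles and singular values}\label{sec:multi}
We now show that the residues, which are defined on the diagonal, can be detected from any ball $V$. Fix $x_0$ and $V$ as in Eq.~\eqref{eq:iota}. A \emph{multipole} of order at most $k$ at a point $x_1$ is a functional
\[
\lambda f=\sum_{|\alpha|\leq k}\lambda_\alpha\frac{\partial^\alpha f(x_1)}{\alpha!},\qquad \lambda_\alpha\in\mathbb C^{1\times N},\qquad|\lambda|^2:=\sum_\alpha|\lambda_\alpha|^2.
\]
It acts on $\K$ in the variable $x$, so that $\lambda\K$ is a row function of $y$. Its residues are the numbers $\sum_\alpha\langle\lambda_\alpha\partial^\alpha\K/\alpha!;w,c,\beta\rangle(x_1)$. Below, $k\geq1$, and $C>1$ denotes constants that depend only on $\K$, $x_0$ and $V$.

\begin{lemma}\label{lem:stab}
There is $\kappa\in(0,1)$ such that every multipole of order at most $k$, at a real point $x_1$ close enough to $x_0$, satisfies
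\[
|\langle\lambda\K;w,c,\beta\rangle|\leq C_w(1+|\beta|)^{C_w}\;C^k\,|\lambda|^{1-\kappa}\,\|\lambda\K\|_{L^2(V)}^\kappa.
\]
Here $\kappa$ depends only on $\K,x_0,V$, while $C_w$ also depends on $w$.
\end{lemma}
\begin{proof}
Let $\Sigma_\tau=\{\theta\in\mathbb C^d:\theta\cdot\theta=1,\ |\operatorname{Im}\theta|<\tau\}$, a connected complex neighbourhood of $S$. Choose a complex ball $X$ about $x_0$ and small $r_0,\tau\in(0,1)$ such that $a(x,r,\theta)$ and $b(x,r\theta)$ are holomorphic on $X\times\{|r|<r_0\}\times\Sigma_\tau$. With $r=e^\zeta$, Eq.~\eqref{eq:class} defines a holomorphic function on $X\times\mathcal M$, where
\[
\mathcal M=\{\operatorname{Re}\zeta<\log r_0\}\times\Sigma_\tau.
\]
On $\mathcal M$, $z=e^\zeta\theta$ is a local coordinate. Hence $\varphi(z)=(\lambda\K)(x_1-z)$ continues to a holomorphic function $\Phi$ on $\mathcal M$. Cauchy's inequalities for $\partial_x+\partial_z$ give $|\Phi|\leq C^k|\lambda|$ on any fixed compact subset.

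As $d\geq2$, the set $(x_0-\Omega)\setminus\{0\}$ is connected. In it, join a point of $x_0-V$ to a point $z_*$ with $|z_*|<r_0$. For $x_1$ near $x_0$, the function $\varphi$ is holomorphic and bounded by $C^k|\lambda|$ on a fixed complex neighbourhood of this path. Also, a fixed real ball about its starting point lies in $x_1-V$. We apply Eq.~\eqref{eq:two} first along the path, then in a relatively compact domain of $\mathcal M$, starting from a real ball about $z_*$. This gives
\begin{equation}\label{eq:small}
\Delta:=\sup_Z|\Phi|\leq C^k|\lambda|^{1-\kappa}\|\lambda\K\|^\kappa_{L^2(V)},
\end{equation}
where $Z=\{\log r_1+it:0\leq t\leq4\pi\}\times\overline{\Sigma_{\tau/2}}$ and $r_1=r_0/2$.

Let $a_s,b_s$ now refer to the components of $\varphi$, and put $\Phi_1=\sum_se^{s\zeta}a_s(\theta)$ and $\Phi_2=\sum_se^{s\zeta}b_s(\theta)$. If $\mu\notin\mathbb Z$, then $\Phi_2=0$ and
\[
\Phi(\zeta+2\pi i,\theta)-\Phi(\zeta,\theta)=(e^{2\pi i\mu}-1)\Phi_1(\zeta,\theta).
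\]
If $\mu\in\mathbb Z$, the same difference equals $2\pi i\Phi_2$, and $\Phi_1=\Phi-\zeta\Phi_2$. In both cases $|\Phi_1|+|\Phi_2|\leq C\Delta$ on the part of $Z$ where $t\leq2\pi$. Taking Fourier coefficients in $t$ yields $|a_s|+|b_s|\leq Cr_1^{-s}\Delta$ on $\Sigma_{\tau/2}$.

The residue involves $s=-d-|\beta|-w\leq-w$, so $r_1^{-s}\leq r_1^{w}$. It is obtained by applying to $\theta'^\beta a_s$ and $\theta'^\beta b_s$ two distributions on $S$ that depend only on $w$. These have finite order, so Cauchy's inequalities in $\theta$ bound the residue by $C_w(1+|\beta|)^{C_w}\Delta$. We conclude by Eq.~\eqref{eq:small}.
\end{proof}

The essential point of the next statement is that $A$ does not depend on $n$.

\begin{proposition}\label{prop:multi}
For every $\eta\in(0,1)$ there is $A>1$ with the following property. For every integer $1\leq n<\mult(\K)+1$, there are points $x_1$ arbitrarily close to $x_0$ such that, for all large $k$, some space $\Lambda_k$ of multipoles of order at most $k$ at $x_1$ satisfies
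\begin{equation}\label{eq:visible}
\dim\Lambda_k\geq(1-\eta)\frac{n\,k^{d-1}}{(d-1)!},\qquad \|\lambda\K\|_{L^2(V)}\geq A^{-k}|\lambda|\quad(\lambda\in\Lambda_k).
\end{equation}
\end{proposition}
\begin{proof}
Take $P_1,\dots,P_n\in\D_l$ from Lemma~\ref{lem:pivots}. Let $(w_i,c_i,\beta_i)$ be the leading triple of $P_i\K$ and $f_i(x)$ the corresponding residue. Choose a real $x_1$ near $x_0$ at which no $f_i$ vanishes. By Eq.~\eqref{eq:leibniz}, the kernel $\partial'^\alpha P_i\K/\alpha!$ has leading triple $(w_i,c_i,\alpha+\beta_i)$, with residue
\begin{equation}\label{eq:pivot}
(-1)^{|\alpha|}\binom{\alpha+\beta_i}{\alpha}f_i(x).
\end{equation}
Indeed, for this triple and all larger ones, only the term $\gamma=\alpha$ can be nonzero.

Consider the pairs $(i,\alpha)$ with $\alpha\in\mathbb N^{d-1}$ and $|\alpha|\leq k-l$. Their number is $M\sim nk^{d-1}/(d-1)!$. To $u\in\mathbb C^M$ we associate the multipole
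\[
\lambda(u):\ f\longmapsto\sum_{i,\alpha}u_{i,\alpha}\frac{(\partial'^\alpha P_if)(x_1)}{\alpha!}.
\]
Let $Tu\in\mathbb C^M$ list the residues of $\lambda(u)\K$ at the $M$ distinct triples $(w_i,c_i,\alpha+\beta_i)$. In the order of these triples the matrix $T$ is triangular, and its diagonal entries are the values of \eqref{eq:pivot} at $x_1$. Thus $|\det T|\geq f_*^M$, where $f_*=\min_i|f_i(x_1)|$ does not depend on $k$.

All entries of \eqref{eq:matrix} are holomorphic on the ball $X$ of the previous proof. So are the coefficients of the $P_i$, whatever $n$ is. The coefficients of $\lambda(u)$ are its values on the monomials in $x-x_1$ of degree at most $k$. Cauchy's inequalities on a fixed polydisc about $x_1$ bound them by $C^k|u|$ times a polynomial in $k$. That polynomial depends on the $P_i$, but it is smaller than $2^k$ for large $k$. The same holds for $M$ and for the factors $C_w(1+|\beta|)^{C_w}$ of Lemma~\ref{lem:stab}. Since also $\|\lambda\K\|_{L^2(V)}\leq C^k|\lambda|$, there is $C$ independent of $n$ and $x_1$ such that, for large $k$,
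\begin{equation}\label{eq:three}
|\lambda(u)|\leq C^k|u|,\qquad\|T\|\leq C^k,\qquad|Tu|\leq C^k|u|^{1-\kappa}\|\lambda(u)\K\|_{L^2(V)}^\kappa.
\end{equation}

Let $j$ be the number of singular values of $T$ below $C^{-k/\eta}$. Then $f_*^M\leq C^{k(M-j)}C^{-kj/\eta}$, so that $j/M\leq\eta/(1+\eta)+o(1)$. On a subspace of dimension $M-j$ we have $|Tu|\geq C^{-k/\eta}|u|$. There Eq.~\eqref{eq:three} gives
\[
\|\lambda(u)\K\|_{L^2(V)}\geq C^{-k(1+1/\eta)/\kappa}|u|\geq A^{-k}|\lambda(u)|,\qquad A:=C^{1+(1+1/\eta)/\kappa}.
\]
In particular $u\mapsto\lambda(u)$ is injective on this subspace. As $1/(1+\eta)>1-\eta$, its image is the required $\Lambda_k$.
\end{proof}

It remains to replace multipoles by functions on a small ball. We allow a complex centre for later use.

\begin{lemma}\label{lem:sv}
Let $\K$ be any kernel analytic near $\{x_0\}\times\overline V$, and let $A>1$ and $\eta\in(0,1)$. There is $\rho_0>0$ such that the following holds for $\rho<\rho_0$ and $k\geq k_0(\rho)$. Let $x_1\in\mathbb C^d$ with $|x_1-x_0|<\rho$, and let $\Lambda$ be a space of multipoles of order at most $k$ at $x_1$ on which $\|\lambda\K\|_{L^2(V)}\geq A^{-k}|\lambda|$. Then
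\[
\rk_\varepsilon(\K;B_\rho(x_0),V)\geq\dim\Lambda\qquad\text{for }\varepsilon\leq\rho^{(1+\eta)k}.
\]
\end{lemma}
\begin{proof}
Put $B=B_\rho(x_0)$ and $k'=\lceil(1+\eta)k\rceil\leq2k$. Let $f_\lambda$ be the polynomial row of degree at most $k'$ such that $\int_Bf_\lambda p=\lambda p$ for all polynomial columns $p$ of degree at most $k'$. The map $\lambda\mapsto f_\lambda$ is linear and injective. On $B$, the function $\K(\cdot,y)$ differs from its Taylor polynomial of degree $k'$ at $x_1$ by at most $(C\rho)^{k'}$, uniformly for $y\in V$. Together with Eq.~\eqref{eq:poly}, rescaled, this gives a constant $C_1$, independent of $\rho$, $k$ and $x_1$, with
\[
\|f_\lambda\|_{L^2(B)}\leq C_1^k\rho^{-k-d/2}|\lambda|,\qquad
\Big\|\int_Bf_\lambda(x)\K(x,\cdot)\,\mathrm dx-\lambda\K\Big\|_{L^2(V)}\leq(C_1\rho^\eta)^k|\lambda|.
\]
Take $\rho_0$ so small that $AC_1\rho_0^\eta\leq1/2$. For $\lambda\in\Lambda$ we obtain
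\[
\Big\|\int_Bf_\lambda(x)\K(x,\cdot)\,\mathrm dx\Big\|_{L^2(V)}\geq\tfrac12A^{-k}|\lambda|\geq2^{k-1}\rho^{d/2}\,\rho^{(1+\eta)k}\|f_\lambda\|_{L^2(B)}.
\]
For large $k$ we have $2^{k-1}\rho^{d/2}>1$. The min-max principle, applied to the transposed operator, concludes the proof.
\end{proof}

\subsection{The index of a classical kernel}

\begin{theorem}\label{thm:index}
Let $\K$ be an $N\times N$ classical kernel on a connected open set $\Omega\subseteq\mathbb R^d$, $d\geq2$.
\begin{enumerate}
\item[(i)] $\ind(\K)=\mult(\K)$, and this number is an integer or $+\infty$. The infimum defining $\ind(\K)$ is attained, for a choice at which the lower limits in Eq.~\eqref{eq:iota} can be replaced by upper limits.
\item[(ii)] The index is finite if and only if, for each $i$, there is a scalar differential operator $L_i\neq0$ with analytic coefficients on $\Omega$ such that $L_i\e_i\K$ extends analytically across the diagonal.
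\item[(iii)] If the index is infinite, then for all balls $U,V$ with disjoint closures in $\Omega$,
\[
\lim_{\varepsilon\to0}\frac{\rk_\varepsilon(\K;U,V)}{\log^{d-1}(1/\varepsilon)}=+\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix $x_0,V,\eta$. Take $A$ from Proposition~\ref{prop:multi} and then $\rho_0$ from Lemma~\ref{lem:sv}. Let $\rho<\rho_0$ and $n<\mult(\K)+1$. We apply both statements with $k=\lfloor\log\varepsilon/((1+\eta)\log\rho)\rfloor$ and obtain
\begin{equation}\label{eq:lower}
\liminf_{\varepsilon\to0}\ (d-1)!\Big(\frac{\log\rho}{\log\varepsilon}\Big)^{d-1}\rk_\varepsilon(\K;B_\rho(x_0),V)\geq\frac{(1-\eta)\,n}{(1+\eta)^{d-1}}.
\end{equation}
Hence $\iota(\K;x_0,V)\geq\mult(\K)$. This also applies to each $\K-\mathsf R$ on $\Omega'$, so $\ind(\K)\geq\mult(\K)$. If $\mult(\K)=\infty$, fix a ball $B_\rho(x_0)\subseteq U$ with $\rho<\rho_0$. As $\rho_0$ does not depend on $n$, we may let $n\to\infty$ in Eq.~\eqref{eq:lower}. This gives the limit in (iii).

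\emph{Finiteness.} If for some $i$ there is no $L_i$ as in (ii), then $h(k)\geq\binom{k+d}d$ and $\mult(\K)=\infty$. If all the $L_i$ exist, with orders $l_i$, then $h(k)\leq\sum_i\big(\binom{k+d}d-\binom{k-l_i+d}d\big)$ and $\mult(\K)<\infty$. It remains to prove (i) in the second case.

\emph{Upper bound.} After a rotation, the coefficient of $\partial_d^{l_i}$ in each $L_i$ is not identically zero. Among the rows of $\I$ whose last nonzero entry is the $i$th, choose $T_i$, with analytic coefficients, for which this entry has least degree in $\partial_d$. Write the entry as
\[
q_i(x,\partial')\,\partial_d^{n_i}+\text{terms of lower degree in }\partial_d,\qquad q_i\neq0,\quad n_i\leq l_i.
\]
A nonzero row whose $i$th entry has degree less than $n_i$ in $\partial_d$, for every $i$, cannot lie in $\I$. Counting such rows gives
\[
n:=n_1+\dots+n_N\leq\mult(\K).
\]
Choose $x_0$ at which neither the above coefficients of the $L_i$ nor the principal parts of the $q_i$ vanish. Let $H$ be the hyperplane $x_d=x_{0,d}$.

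We construct $\mathsf R$, analytic near $(x_0,x_0)$, such that $\K'=\K-\mathsf R$ satisfies, for $x\neq y$,
\begin{equation}\label{eq:corrected}
L_i\e_i\K'=0,\qquad \partial_d^jT_i\K'\big|_{x\in H}=0\quad(0\leq j<l_i-n_i).
\end{equation}
Suppose that the first $i-1$ rows of $\mathsf R$ are known. Denote by $\phi_0,\dots,\phi_{l_i-1}$ the Cauchy data of the $i$th row on $H$, and set those of order less than $n_i$ to zero. Since $T_i\K$ is analytic, the $j$th condition on $H$ says that $q_i\phi_{n_i+j}$ equals an analytic function determined by the previous rows and the previous data. We solve these equations successively by the Cauchy--Kovalevskaya theorem, in a direction non-characteristic for $q_i$ and with $y$ as a parameter. The same theorem then solves $L_i\e_i\mathsf R=L_i\e_i\K$ with these data.

By Eq.~\eqref{eq:corrected}, for $y\neq x_0$ the $k$-jets at $x_0$ of the columns of $\K'(\cdot,y)$ are annihilated by the following rows, evaluated at $x_0$:
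\[
\partial^\alpha L_i\e_i\quad(|\alpha|\leq k-l_i),\qquad \partial'^\alpha\partial_d^jT_i\quad(|\alpha|\leq k-l,\ 0\leq j<l_i-n_i),
\]
where $l$ is a large enough constant. These functionals are linearly independent. Indeed, take a nontrivial combination, let $i$ be the largest label occurring in it, and consider its $i$th entry. If terms of the first kind with this label occur, they contribute a polynomial in $\partial$ of degree at least $l_i$ in $\partial_d$, as its principal part shows. Terms of the second kind contribute a degree less than $l_i$. If only these occur, and $j$ is largest, then the coefficient of $\partial_d^{n_i+j}$ has a nonzero principal part. In both cases the entry is nonzero.

The jets therefore lie in a space of dimension at most
\[
\sum_i\bigg[\binom{k+d}d-\binom{k-l_i+d}d-(l_i-n_i)\binom{k-l+d-1}{d-1}\bigg]=\frac{n\,k^{d-1}}{(d-1)!}+O(k^{d-2}).
\]
As in \cite{FLK}, this bounds the rank of the Taylor polynomial of degree $k$ of $\K'$ in $x$. For a fixed ball $V$ near $x_0$, that polynomial approximates $\K'$ on $B_\rho(x_0)\times V$ within $(C\rho)^k$ in operator norm. Taking $k=\lceil\log\varepsilon/\log(C\rho)\rceil$ shows that the quantity \eqref{eq:iota} for $\K'$ is at most $n$, even with upper limits. Thus $\ind(\K)\leq n\leq\mult(\K)\leq\ind(\K)$.
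\end{proof}

\section{Solution of the Green's function inverse problem}\label{sec:green}

We use the following standard fact; see \cite{Se} and \cite[Chapter 7]{HW}. A classical kernel of order $m>0$ is the kernel of a pseudodifferential operator of order $-m$, whose symbol has the asymptotic expansion $\sum_s\widehat\K_s(x,\xi)$. The terms of this expansion are homogeneous in $\xi\neq0$ and analytic in $x$, and the first is $\mathsf g$. We write $\sigma(P)$ for the principal symbol of a differential operator $P$.

\begin{theorem}\label{thm:green}
Let $\K$ be a nondegenerate $N\times N$ classical kernel of order $m>0$ on a connected open set $\Omega\subseteq\mathbb R^d$, $d\geq2$. Then
\[
\ind(\K)\geq Nm.
\]
Equality holds if and only if there are an $N\times N$ differential system $\mathsf P$ of order $m$ with analytic coefficients on $\Omega$, an analytic function $q\not\equiv0$, and a kernel $\mathsf R$ analytic on $\Omega\times\Omega$, such that
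\begin{equation}\label{eq:green}
\mathsf P\ast\K=q(x)\,\delta\,\Id+\mathsf R.
\end{equation}
If moreover $\det\mathsf g(x,\cdot)\not\equiv0$ for every $x\in\Omega$, one can take $q=1$, and $\mathsf P$ is then elliptic.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:index} we may work with $\mult(\K)$. Suppose first that Eq.~\eqref{eq:green} holds. Then the rows of $\mathsf P$ lie in $\I$, and $\sigma(\mathsf P)\mathsf g=q\,\Id$ shows that $\det\sigma(\mathsf P)\not\equiv0$. So $T\mapsto T\mathsf P$ embeds $\D_{k-m}$ in $\I\cap\D_k$, and
\begin{equation}\label{eq:upper}
h(k)\leq\dim\D_k-\dim\D_{k-m}\sim\frac{Nm\,k^{d-1}}{(d-1)!}.
\end{equation}
Thus Eq.~\eqref{eq:green} implies $\mult(\K)\leq Nm$. For the remaining claims we may assume that $\mult(\K)$ is finite.

\emph{The inequality.} Let $P\in\I$ be nonzero, with analytic coefficients. Subtracting from $P\ast\K$ the analytic extension of $P\K$ leaves a pseudodifferential kernel supported on the diagonal. This is a row $Q_P$ of differential operators with analytic coefficients. Its principal symbol is $\sigma(P)\mathsf g$, which is nonzero by nondegeneracy. Hence $m$ is an integer and
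\[
\ord Q_P=\ord P-m.
\]
Dividing by denominators, we obtain an injective map $P\mapsto Q_P$ from $\I$ to $\D$ that commutes with left composition by scalar operators. Let $\J$ be its image, and put $h'(k)=\dim\D_k/(\J\cap\D_k)$. Since $\I\cap\D_k$ is mapped onto $\J\cap\D_{k-m}$,
\begin{equation}\label{eq:hh}
h(k)=\dim\D_k-\dim\D_{k-m}+h'(k-m).
\end{equation}
This proves $\mult(\K)\geq Nm$.

\emph{The case of equality.} Suppose that $\mult(\K)=Nm$, so that $h'(k)=o(k^{d-1})$ by Eq.~\eqref{eq:hh}. Composing the $L_i$ of Theorem~\ref{thm:index} with powers of $\partial_1$, we may give them the same order. The rows $Q_{L_i\e_i}\in\J$ then form a system $\mathsf Q$ with $\det\sigma(\mathsf Q)\not\equiv0$. Let $\sigma(\J)\subseteq\F[\xi]^{1\times N}$ be the graded module spanned by the principal symbols of the elements of $\J$. It has rank $N$, and its codimension in degrees at most $k$ is $h'(k)$.

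Let $\Psi:\J\to\D$ be any additive map that commutes with left composition and raises orders by at most $j\in\mathbb Z$. It induces an $\F[\xi]$-linear map $\sigma(\J)\to\F[\xi]^{1\times N}$ of degree $j$. As $\sigma(\J)$ has rank $N$, this map is $v\mapsto v\,\mathsf f$ for a matrix $\mathsf f$ of rational functions, homogeneous of degree $j$. Suppose that an entry in the $i$th row of $\mathsf f$, in lowest terms, has a nonconstant denominator. Then $p\,\e_i\in\sigma(\J)$ forces this denominator to divide $p$. Hence
\[
h'(k)\geq\binom{k+d}d-\binom{k-1+d}d\sim\frac{k^{d-1}}{(d-1)!},
\]
a contradiction. So $\mathsf f$ is polynomial, and it is zero if $j<0$. Subtracting from $\Psi$ the right composition with the operator of symbol $\mathsf f$ gives a map that raises orders by at most $j-1$.

We apply this to $\Psi:Q_P\mapsto P$, starting from $j=m$, and iterate. Nothing more is subtracted once $j<0$, and a map that lowers orders by an arbitrary amount is zero. We obtain a system $\mathsf L$ of order at most $m$, with coefficients in $\F$, such that $P=Q_P\mathsf L$ for all $P\in\I$. Away from the poles of $\mathsf L$, the kernel $\mathsf Q\ast(\mathsf L\ast\K-\delta\,\Id)$ therefore has zero symbol. Since $\sigma(\mathsf Q)$ is invertible on a dense set, the symbol of $\mathsf L\ast\K-\delta\,\Id$ has no first nonzero term. This kernel is thus smooth, so the components of $\mathsf L\K$ are polynomials and the rows of $\mathsf L$ lie in $\I$. If $q$ is a common denominator of its coefficients, $\mathsf P=q\mathsf L$ satisfies Eq.~\eqref{eq:green}. Its order is $m$ because $\sigma(\mathsf P)\mathsf g=q\,\Id$.

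\emph{Removal of $q$.} Let $\mathsf l_m,\dots,\mathsf l_0$ be the homogeneous terms of the symbol of $\mathsf L$. The composition formula gives $\mathsf l_m\mathsf g=\Id$. It also expresses each $\mathsf l_j\mathsf g$ through derivatives of $\mathsf l_{j+1},\dots,\mathsf l_m$ and of the $\widehat\K_s$. If $\det\mathsf g(x_0,\cdot)\not\equiv0$, induction shows that $\mathsf l_j(x,\xi)$ extends analytically to $x$ near $x_0$, for $\xi$ in an open set. Being a polynomial in $\xi$, it has analytic coefficients there. If this holds at every $x_0$, we take $\mathsf P=\mathsf L$, and $\mathsf l_m\mathsf g=\Id$ gives ellipticity.
\end{proof}

Since a finite index is an integer, an approximate count at one position is enough.

\begin{corollary}
Let $\K$ be as in Theorem~\ref{thm:green}. If $\iota(\K;x_0,V)<Nm+1$ for one point $x_0$ and one ball $V$, then Eq.~\eqref{eq:green} holds on the whole of $\Omega\times\Omega$.
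\end{corollary}

\begin{remark}
The system is found by linear algebra. In the case of equality $\I\cap\D_m$ has dimension $N$, so the rows of $\mathsf P$ are a basis of the left null space of the matrix \eqref{eq:matrix} with $k=m$. When the index is finite but larger than $Nm$, the proof still gives differential systems with $\mathsf P\ast\K=\mathsf Q+\mathsf R$. This is the counterpart in $d$ variables of the step $f\mapsto L\ast f$ of \cite{GP20}.
\end{remark}

\begin{remark}
The remainder $\mathsf R$ cannot be left out, because adding an analytic kernel of finite rank to $\K$ does not change $\iota$. Near a point where $q\neq0$, however, the Cauchy--Kovalevskaya theorem solves $\mathsf P\mathsf R_0=\mathsf R$. Then $\K-\mathsf R_0$ is an exact fundamental solution of $q^{-1}\mathsf P$.
\end{remark}

\begin{example}
Let $d=3$ and $N=1$. The kernel $1/(4\pi r)$ has order and index $2$, in agreement with the $(k+1)^2$ spherical harmonics of degree at most $k$. The kernel $(1+e^{-r})/(8\pi r)$ has the same leading singularity. Its symbol is
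\[
\frac{2|\xi|^2+1}{2|\xi|^2(|\xi|^2+1)}.
\]
Hence $\I$ consists of the operators whose symbol is divisible by $|\xi|^2(|\xi|^2+1)$, and the index is $4$. In the limit \eqref{eq:iota}, any expansion of this kernel needs at least twice as many terms.
\end{example}

\begin{example}\label{ex:frozen}
Let $d=3$ and $K=e^{-\omega(x_3)r}/(4\pi r)$, with $\omega>0$ analytic. Freezing $\omega$ at any point gives the Green's function of $-\nabla^2+\omega^2$, of index $2$. Yet $\ind(K)=\infty$ whenever $\omega$ is not constant. Indeed, suppose that $P=\sum_{j\leq n}p_j(x,\partial')\partial_3^j$ lies in $\I$, with $p_n\neq0$. The symbol of $P\ast K$ is the rational function
\[
e^{-ix\cdot\xi}\,P\Big(\frac{e^{ix\cdot\xi}}{\xi\cdot\xi+\omega(x_3)^2}\Big),
\]
and it must be a polynomial in $\xi$. Multiply it by $(\xi\cdot\xi+\omega^2)^{n+1}$ and restrict to the complex quadric $\xi\cdot\xi=-\omega^2$. This gives $n!\,(-2\omega\omega')^n\,p_n(x,i\xi')=0$. Every $\xi'$ occurs on the quadric, so $p_n=0$, a contradiction. By Theorem~\ref{thm:index}, no block of $K$ can be approximated with $O(\log^2(1/\varepsilon))$ terms.
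\end{example}

\section{Relation to causal kernels}\label{sec:causal}

We now regard $x_d$ as time. Let $\mathcal B\subset\mathbb C^d$ be a ball with real centre and $\Omega=\mathcal B\cap\mathbb R^d$. Let $\Gamma$ be holomorphic on $\mathcal B\times\mathcal B$ and real on $\Omega\times\Omega$, with
\[
\Gamma(x,x-z)=\Gamma_x(z)+O(|z|^3).
\]
For $x\in\Omega$, the quadratic form $\Gamma_x$ is assumed to have signature $(-,\dots,-,+)$ and to be negative definite on $z_d=0$. We take $\mathcal B$ so small that, for real $x\neq y$, we have $\Gamma<0$ when $x_d=y_d$ and $\nabla_y\Gamma\neq0$ when $\Gamma=0$. A \emph{retarded kernel} of order $m>0$ is
\begin{equation}\label{eq:ret}
\mathsf G(x,y)=\mathsf W(x,y)\,\Gamma(x,y)_+^{\,p}\ \Theta(x_d-y_d),\qquad p:=\frac{m-d}2\notin\mathbb Z,
\end{equation}
where $\mathsf W$ is an $N\times N$ matrix holomorphic on $\mathcal B\times\mathcal B$ with $\det\mathsf W(x,x)\not\equiv0$. Off the diagonal, $\Gamma_+^p$ is the usual finite part. Near the diagonal, $\mathsf G(x,x-r\theta)$ is $r^{m-d}$ times a distribution on $S$ depending smoothly on $(x,r)$. This defines $\mathsf G$, because $r^{m-1}$ is integrable at $0$.

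For $d=1$ and $\Gamma=(t'-t)^2$, the same formula gives the kernels $\mathsf W(t',t)(t'-t)^{m-1}\Theta(t'-t)$, which for integer $m$ are of the kind considered in \cite{GP20}. For odd $d\geq3$ and $m=2$, it includes Hadamard's elementary solutions of second-order hyperbolic equations with analytic coefficients \cite{Ha}. We call $\{y\in\Omega:\Gamma(x,y)>0,\ y_d<x_d\}$ the \emph{past} of $x$.

\begin{theorem}\label{thm:ret}
Let $\mathsf G$ be a retarded kernel \eqref{eq:ret}, with $d\geq2$. The number $\iota=\iota(\mathsf G;x_0,V)$ is the same for all $x_0\in\Omega$ and all balls $V$ with closure in the past of $x_0$. It is an integer or $+\infty$, and $\iota\geq Nm$. Equality holds if and only if
\[
\mathsf P\ast\mathsf G=q(x)\,\delta\,\Id
\]
for a differential system $\mathsf P$ of order $m$ with analytic coefficients on $\Omega$ and an analytic function $q\not\equiv0$. This can happen only if $m$ is even and $d$ is odd.
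\end{theorem}
\begin{proof}
Let $\K=\mathsf W\Gamma^p$, a multivalued holomorphic function on $\{\Gamma\neq0\}$. For $|\alpha|\leq k$, the functions $\Gamma^{k-p}\partial_x^\alpha\K$ are holomorphic on $\mathcal B\times\mathcal B$. Their entries form a matrix $M_k(x)$, with rows labelled by $(\alpha,i)$ and columns by $(y,c)\in\mathcal B\times\{1,\dots,N\}$. Its left null vectors are the rows $P$ of order at most $k$ with $P\K=0$. Let $h(k)$ be its generic rank and $n_*=\limsup\,(d-1)!\,h(k)/k^{d-1}$. The rank of $M_k(x_0)$ is at most $h(k)$. Taylor expansion at $x_0$ therefore gives $\iota\leq n_*$, as in Theorem~\ref{thm:index}.

\emph{Wick rotation.} Choose a complex matrix $E$ with $\Gamma_{x_0}(Ez)=z\cdot z$. For small real $u,v$, put $\K^E(u,v)=\K(x_0+Eu,x_0+Ev)$. On this slice $\Gamma$ is $|u-v|^2$ times a function close to $1$ and analytic in polar coordinates. So $\K^E$ is a classical kernel. Its principal symbol is $\mathsf W(x,x)$ times a scalar, which at $u=0$ is a nonzero multiple of $|\xi|^{-m}$. Thus $\K^E$ is nondegenerate of order $m$.

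For a row $P$ of order $k$ with analytic coefficients, $P\K^E$ is $\Gamma^{p-k}$ times a holomorphic function. Continuation around a simple complex zero of $\Gamma$ multiplies it by $e^{2\pi ip}\neq1$. So it extends analytically across the diagonal only if it is zero. Moreover, a holomorphic function that vanishes on the slice vanishes identically. It follows that $h$ is the function attached to $\K^E$ in \S\ref{sec:res}, and $n_*=\mult(\K^E)$. By Theorems~\ref{thm:index} and~\ref{thm:green}, $n_*$ is an integer or $+\infty$, and $n_*\geq Nm$.

\emph{Lower bound.} Apply Proposition~\ref{prop:multi} to $\K^E$, the point $0$ and a ball $V^E$ of the slice. In the original coordinates we obtain multipoles at complex points $x_1$ close to $x_0$, with norms changed by a factor at most $C^k$. The set $\{y\in\mathcal B:\Gamma(x_0,y)\neq0\}$ is connected. Take in it a relatively compact domain containing the closures of $V$ and of the image of $V^E$. The function $\lambda\K$ lifts to the universal cover of this domain. Its branches all have the same modulus, which is at most $C^k|\lambda|$. Eq.~\eqref{eq:two} yields
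\[
\|\lambda\K\|_{L^2(V^E)}\leq C^k|\lambda|^{1-\kappa}\|\lambda\mathsf G\|_{L^2(V)}^\kappa.
\]
So Eq.~\eqref{eq:visible} holds for $\mathsf G$ and $V$, with a larger $A$ that is still independent of $n$. Lemma~\ref{lem:sv} gives Eq.~\eqref{eq:lower} for $\mathsf G$, and hence $\iota=n_*$.

\emph{The source term.} Suppose that $m$ is an integer. Let $\mathsf P$ be a system of order at most $m$ with analytic coefficients, and let $\mathsf P_m(x,\partial)$ be its part of order $m$. The functions $t^p$ and the distributions $t_+^p$ obey the same rules of differentiation and of multiplication by $t$. Hence $\mathsf P\K=0$ if and only if $\mathsf P\ast\mathsf G$ vanishes off the diagonal. Assume that this is so. As $\tau\to0^+$,
\[
\tau^{d-m}\mathsf G(x,x-\tau z)\longrightarrow\mathsf G_0(x,z):=\mathsf W(x,x)\,\Gamma_x(z)_+^p\,\Theta(z_d)
\]
as distributions in $z$, together with all $x$-derivatives. Therefore $\tau^d(\mathsf P\ast\mathsf G)(x,x-\tau z)$ tends to $\mathsf P_m(x,\partial_z)\mathsf G_0$. A distribution supported at $z=0$ has such a limit only if it is a multiple of $\delta$. So $\mathsf P\ast\mathsf G=\mathsf Q(x)\delta=\mathsf P_m(x,\partial_z)\mathsf G_0$ for some matrix $\mathsf Q(x)$.

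By Riesz's formula \cite{Ri}, the Laplace transform of $\Gamma_x(z)_+^p\Theta(z_d)$ is $c(x)\Gamma_x^*(\zeta)^{-m/2}$. Here $\Gamma_x^*$ is the dual form, and $c$ is analytic and nowhere zero because $m>0$ and $p\notin\mathbb Z$. Thus
\begin{equation}\label{eq:riesz}
\mathsf Q(x)=c(x)\,\Gamma_x^*(\zeta)^{-m/2}\,\mathsf P_m(x,\zeta)\,\mathsf W(x,x).
\end{equation}
In particular $\mathsf Q$ is analytic, and $\det\mathsf Q\not\equiv0$ if and only if $\det\mathsf P_m\not\equiv0$.

\emph{The case of equality.} If $\iota=Nm$, Theorem~\ref{thm:green} applied to $\K^E$ shows that $m$ is an integer. It also provides, near $x_0$, $N$ null vectors of $M_m$ whose parts of order $m$ have a nonzero determinant. The null space of $M_m$ has a basis with entries holomorphic on $\mathcal B$. By multilinearity, $N$ elements of this basis form a system $\mathsf P$ with $\det\mathsf P_m\not\equiv0$. Multiplying $\mathsf P$ by the adjugate of $\mathsf Q$ gives the required identity, with $q=\det\mathsf Q$.

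Conversely, that identity implies $\mathsf P\K=0$ and $\det\mathsf P_m\not\equiv0$. Then $n_*\leq Nm$, as in Eq.~\eqref{eq:upper}. Finally, Eq.~\eqref{eq:riesz} with $\mathsf Q\neq0$ forces $(\Gamma_x^*)^{m/2}$ to be a polynomial. So $m$ is even, and $d$ is odd since $p\notin\mathbb Z$.
\end{proof}

\begin{example}
Let $d=3$ and $\Gamma=z_3^2-z_1^2-z_2^2$. Consider the Klein--Gordon operator $\partial_3^2-\partial_1^2-\partial_2^2+\omega(x_3)^2$, with an analytic time-dependent mass. Locally its retarded propagator has $\iota=2$. The instantaneous-mass approximation
\[
\frac{1}{2\pi}\cos\big(\omega(x_3)\sqrt\Gamma\big)\,\Gamma_+^{-1/2}\,\Theta(z_3)
\]
is exact for constant $\omega$. For non-constant $\omega$ it has $\iota=\infty$. Indeed, with $E=\operatorname{diag}(i,i,1)$ the symbol of $\K^E$ is the expansion at infinity of $2/(\xi\cdot\xi-\omega^2)$, and the argument of Example~\ref{ex:frozen} applies.
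\end{example}

\begin{remark}
The assumption $p\notin\mathbb Z$ is needed. For $d=m=4$, the retarded fundamental solution of the squared wave operator is constant inside the light cone, so that $\iota=0$.
\end{remark}

\section{Conclusion}
In one variable, separability leads from a kernel to a differential equation. We showed that, for classical kernels in $d\geq2$ variables, approximate separability plays the same role and is also necessary, up to analytic terms. The cost of separation is measured by an index that is an integer or infinite. Among nondegenerate kernels of order $m>0$, its least value $Nm$ singles out the fundamental solutions of differential systems, in the sense of Eq.~\eqref{eq:green}. For the retarded kernels \eqref{eq:ret} no analytic remainder is needed.

The criterion is asymptotic, and the proof does not say at which accuracy the index becomes visible. Analyticity cannot be replaced by smoothness, since a smooth kernel can be cut off away from the diagonal without changing its singularity. Heat-type kernels lie outside both classes treated here.

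\end{document}
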